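# THE SHARP CONSTANT IN THE REGRET OF LINEAR BANDITS WITH BIASED OFFLINE DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner plays a linear bandit for $T$ rounds after receiving offline data generated by a nearby parameter. For every offline design and every ellipsoidal bias bound, we give an algorithm with regret at most $\sqrt T\,\Gamma$ plus lower-order terms. Here $\Gamma$ is a worst-case sum, over directions, of square roots of information gains. The bound improves that of Hybrid LinUCB by a factor of up to $d$, ignoring logarithms. It needs only finite noise variance and allows the action sets to change adaptively. In that model the bound is minimax optimal up to a universal constant. When the effective dimension grows and action norms are bounded in mean square over time, its leading constant is exact. Under a uniform norm bound, the leading constant is optimal within a factor $1.21$.

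## 1 INTRODUCTION

Logged data can shorten exploration in a linear bandit, but logs often come from a slightly different environment. Zhou et al. (2026) model this by an offline Gram matrix $V_0$ and a known bound $V$ on the distance between the offline and online parameters. For actions of norm at most $L$, their Hybrid LinUCB has regret $\tilde O(\min\{d\sqrt T,\alpha_1\})$, where
$$\alpha_1=\big(\sqrt{\lambda_{\max}(V_0)}\,V+\sqrt d\big)\sqrt{\frac{dT^2L^2}{TL^2+\lambda_{\min}(V_0)}}.$$

Later bounds use the whole spectrum of $V_0$. These include the revised version of that paper and Han et al. (2026), who allow a bias ellipsoid. Even without bias, however, Chandak et al. (2026) obtain matching bounds only for particular coverage patterns and up to logarithms, and they leave arbitrary coverage open. A comparison that hides logarithms also cannot say what is gained by doubling the data or halving the bias. We therefore ask:

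*Exactly how much regret does a given biased dataset save?*

Our contributions are as follows.

- **Algorithmic design.** We run a Kalman filter whose belief is replaced in each round by a least favourable one. The belief is selected by a concave function of the spectrum of its covariance.
- **Exact bias–coverage tradeoff.** For Euclidean bias, the leading term of our bound is
$$\sqrt T\,\max\sum_{i=1}^d\sqrt{\log(1+n_is_i)}.$$
Here $s_i$ is an explicit residual variance in eigendirection $i$ of $V_0$. The maximum distributes the action energy $\sum_i n_i\le TL^2$, the signal and the bias over the directions.
- **Lower bound.** For adaptive action sets we match this term, including its constant. The bias ellipsoid need not be aligned with $V_0$. For a fixed action set and Euclidean bias we match it up to $O(\sqrt{\log T})$.

Section 2 gives the model, Section 3 the algorithm and Section 4 the results. Section 5 outlines the proofs. Related work and complete proofs are in the Appendix.

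## 2 PROBLEM SETUP

**Notation.** We write $\lambda_i(A)$ for the $i$-th largest eigenvalue of $A$, and $\langle A,A'\rangle=\operatorname{tr}(AA')$. Scalar functions act on symmetric matrices through their eigenvalues. For $\Sigma\succeq0$, let $\Sigma^a=\Sigma-\Sigma aa^\top\Sigma/(1+a^\top\Sigma a)$.

**Online model and offline data.** The offline actions are the rows of a fixed matrix $B$, and $V_0=B^\top B$. The learner receives $y=B\theta^{\rm off}+\eta^{\rm off}$, where $\eta^{\rm off}$ has mean zero and covariance at most $I$.

In round $t$ the learner sees a nonempty compact set $\mathcal A_t\subset\mathbb R^d$, which may depend on the parameters and on the past. It plays $a_t\in\mathcal A_t$ and observes $x_t=\langle a_t,\theta_*\rangle+\eta_t$. Given the past and $a_t$, the noise has mean zero and variance at most one. The logged actions need not belong to $\mathcal A_t$.

**Bias upper bound.** For known $M\succeq0$ and $V\ge0$, we assume $\|\theta_*-\theta^{\rm off}\|_M\le V$.

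**Boundedness.** Let $L_t=\max_{a\in\mathcal A_t}\|a\|$. For known $S>0$ and $\bar L\ge L>0$, we assume
$$\|\theta_*\|,\|\theta^{\rm off}\|\le S,\qquad \sum_{t=1}^T L_t^2\le TL^2,\qquad L_t\le\bar L.$$
The choice $\bar L=L$ is the usual uniform bound. The setting of Zhou et al. (2026) is the case $M=I$, $\bar L=L$, $\mathcal A_t\equiv\mathcal A$, with subgaussian noise. Put $\Lambda=\log(e+T^2L^2S^2)$.

**Regret.** Let $h_t(\theta)=\max_{a\in\mathcal A_t}\langle a,\theta\rangle$ and $\mathrm{Reg}(T)=\sum_t\big(h_t(\theta_*)-\langle a_t,\theta_*\rangle\big)$. The minimax regret $R^*$ is the infimum over policies of the supremum of $\mathbb E\,\mathrm{Reg}(T)$ over all admissible parameters, noises and action sets, for the given $B$.

**Complexity.** For a $2d\times2d$ matrix $C\succeq0$, consider the Gaussian model $(\theta,\theta')\sim N(0,C)$, $y=B\theta'+N(0,I)$. Write the law of $\theta$ given $y$ as $N(G(C)y,\Sigma(C))$. Let $\mathcal C$ be the compact convex set of those $C$ for which
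$$\mathbb E\|\theta\|^2\le S^2,\qquad\mathbb E\|\theta'\|^2\le S^2,\qquad\mathbb E\|\theta-\theta'\|_M^2\le V^2.$$
Define
$$\Gamma(E)=\max_{C\in\mathcal C}\ \max_{n\ge0,\ \sum_in_i\le E}\ \sum_{i=1}^d\sqrt{\log\big(1+n_i\lambda_i(\Sigma(C))\big)},\qquad\Gamma=\Gamma(TL^2).\tag1$$
Fix any maximizer $(C^\circ,n)$ for $\Gamma$, and put
$$s_i=\lambda_i(\Sigma(C^\circ)),\qquad\ell_i=\log(1+n_is_i)\le\Lambda,\qquad d_*=\Gamma^2\Big/\sum_i\ell_i.$$
The effective dimension $d_*$ satisfies $d_*\ge\Gamma/\max_i\sqrt{\ell_i}\ge\Gamma/\sqrt\Lambda$.

## 3 HYBRID MINIMAX FILTER ALGORITHM

The function $\Gamma(\cdot)$ is concave and nondecreasing (Lemma 4). Let $\kappa\ge0$ be a supergradient at $TL^2$. For $1\le t\le T+1$, set
$$c_0=4\bar LS\sqrt\Lambda,\qquad\gamma_t=\sqrt{T+1-t}+\tfrac12+c_0,\qquad\nu=\gamma_1\Big(\kappa+\frac1{T^2L^2}\Big),$$
$$\varphi_t(s)=\max_{x\ge0}\Big\{\gamma_t\sqrt{\log(1+xs)}-\nu x\Big\},\qquad\Phi_t(\Sigma)=\operatorname{tr}\varphi_t(\Sigma).$$

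The state of the algorithm is a vector $\mu_t$ and a matrix $\Sigma_t\succeq0$. They define the quadratic function
$$Q_t(\theta)=\Phi_t(\Sigma_t)+\big\langle\varphi_t'(\Sigma_t),\,(\theta-\mu_t)(\theta-\mu_t)^\top-\Sigma_t\big\rangle.$$
For distributions $\rho$ on $\{\|\theta\|\le S\}$ and $\pi$ on $\mathcal A_t$, let
$$J_t(\rho,\pi)=\mathbb E_{(\theta,a)\sim\rho\otimes\pi}\big[h_t(\theta)-\langle a,\theta\rangle-Q_t(\theta)+\Phi_{t+1}(\operatorname{Cov}(\rho)^a)\big].$$

---
**Algorithm 1** Hybrid Minimax Filter

1. Choose $C_1\in\arg\max_{C\in\mathcal C}\Phi_1(\Sigma(C))$. Set $\mu_1=G(C_1)y$ and $\Sigma_1=\Sigma(C_1)$.
2. For $t=1,\dots,T$:
   - Find a saddle point $(\rho_t,\pi_t)$ of $\max_\rho\min_\pi J_t$. Let $m$ and $\Sigma$ be the mean and covariance of $\rho_t$.
   - Play $a_t\sim\pi_t$ and observe $x_t$.
   - Set $\mu_{t+1}=m+\dfrac{\Sigma a_t\,(x_t-\langle a_t,m\rangle)}{1+a_t^\top\Sigma a_t}$ and $\Sigma_{t+1}=\Sigma^{a_t}$.
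---

**Lemma 1.** *The saddle points exist, and $Q_t\ge0$. Conditionally on the past and on $\mathcal A_t$,*
$$\mathbb E\big[h_t(\theta_*)-\langle a_t,\theta_*\rangle+Q_{t+1}(\theta_*)\big]\le Q_t(\theta_*)+\nu L_t^2.$$

**Why the potential has this form.** Suppose a direction has variance $s$ and receives action energy $x$ over $\tau$ rounds. It then yields information proportional to $\log(1+xs)$, and it can cost regret $\sqrt{\tau\log(1+xs)}$. The price $\nu$ makes the directions compete for energy. The resulting $\varphi_t$ is nearly linear for small $s$ and grows like $\sqrt{\log s}$ for large $s$. Thus one potential handles both well-covered and uncovered directions.

**Summary.** The value $Q_t(\theta_*)$ is a budget for future regret. The offline data enter only through the initial budget. The guarantee is statistical, and we do not claim that the saddle points can be computed efficiently.

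## 4 REGRET ANALYSIS

**Theorem 1.** *For every offline design and every valid $(M,V)$, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Reg}(T)\le\Big(\sqrt T+\tfrac12+4\bar LS\sqrt\Lambda\Big)\Big(\Gamma+\frac1T\Big).$$

For Euclidean bias, (1) reduces to a scalar allocation problem. Write $\lambda_i=\lambda_i(V_0)$ and define
$$\psi_\lambda(p,q)=\min_{0\le c\le1}\Big\{\big((1-c)\sqrt p+c\sqrt q\big)^2+\frac{c^2}\lambda\Big\}=\begin{cases}q+1/\lambda,&\lambda\sqrt q(\sqrt p-\sqrt q)>1,\\[2pt]\dfrac p{1+\lambda(\sqrt p-\sqrt q)_+^2},&\text{otherwise,}\end{cases}$$
with $\psi_0(p,q)=p$. This function is concave and nondecreasing in $(p,q)$, and it is at most $\min\{p,q+1/\lambda\}$.

**Proposition 1.** *If $M=I$, then*
$$\Gamma=\max\sum_{i=1}^d\sqrt{\log\big(1+n_i\psi_{\lambda_i}(p_i,q_i)\big)},$$
*where the maximum is over $n,p,q\ge0$ with $\sum n_i\le TL^2$, $\sum p_i\le S^2$ and $\sum q_i\le V^2$.*

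The following discussion takes $M=I$.

**Intuition of the regret.** Bound $\psi$ by $p_i$ in the $k$ least covered directions, and by $q_i+1/\lambda_i$ in the others. Concavity (Lemma 4) and Cauchy–Schwarz give
$$\sqrt T\,\Gamma\le k\sqrt{T\log\Big(1+\frac{TL^2S^2}{k^2}\Big)}+LT\sqrt{V^2+\sum_{i\le d-k}\frac1{\lambda_i}}\tag2$$
for every $0\le k\le d$. The first term is absent when $k=0$, and the second when $k=d$. In particular, large eigenvalues never amplify the bias.

**Results in reduced settings.** Suppose $V_0=\lambda I$. By symmetry and concavity the uniform allocation is optimal, so we may take $d_*=d$. If $\lambda V(S-V)>d$, then
$$\sqrt T\,\Gamma=d\sqrt{T\log\Big(1+\frac{TL^2V^2}{d^2}+\frac{TL^2}{d\lambda}\Big)}.\tag3$$
If $V=0$, the argument of the logarithm is $1+TL^2/(d\lambda+d^2/S^2)$. At $\lambda=0$ this recovers the known order $d\sqrt{T\log T}$ for changing action sets.

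**Comparison with Zhou et al. (2026).** If $\lambda_d\le TL^2$, then $\alpha_1\ge d\sqrt{T/2}$, whereas always $\sqrt T\,\Gamma\le d\sqrt{T\Lambda}$. If $\lambda_d>TL^2$, then $\alpha_1$ is at least $\sqrt{d/2}$ times the right side of (2) with $k=0$.

Their revised version adds the bound
$$\alpha_2=(\sqrt{\lambda_1}V+\sqrt d)\sqrt{T\textstyle\sum_im_i},\qquad m_i=\min\{1,\log(1+TL^2/\lambda_i)\}.$$
By Bernoulli's inequality, the $i$-th logarithm in Proposition 1 is at most $\Lambda(1+\lambda_iq_i)m_i$. Cauchy–Schwarz then gives $\sqrt T\,\Gamma\le\sqrt\Lambda\,\alpha_2$. So our leading term is never larger than any of their three rates, up to the logarithms they suppress.

It can be much smaller. Take $L=S=1$, $V=T^{-1/2}$, $\lambda_d=0$ and $\lambda_i=d^2T$ for $i<d$. All three of their rates are at least $d\sqrt T$, while (2) is $O(\sqrt{T\log T})$.

**Comparison with Zhang et al. (2025).** Their rate $\min\{d\sqrt T,\,VT+T\sqrt{d/\lambda_d}\}$ follows from the cases $k=d$ and $k=0$ of (2). It equals $d\sqrt T$ in the example above.

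**Comparison with Chandak et al. (2026) and Han et al. (2026).** Inequality (2) recovers the rate $\tilde O(k\sqrt T)$ that Chandak et al. prove for unbiased data with $k$ uncovered directions. Theorem 2 below supplies matching lower bounds for arbitrary coverage and bias, in the worst case over action sets. Han et al. prove their lower bound for diagonal instances, while ours allows $M$ and $V_0$ not to commute. Both papers also exploit the geometry or the cardinality of a particular action set, which we do not.

Let $W$ denote Lambert's function, so that $W(x)e^{W(x)}=x$.

**Theorem 2.** *The following hold for every $B$, $M$ and $V$, already with standard Gaussian noise.*

*(a) If $\bar L^2\ge(1+\Lambda)L^2$, then $R^*\ge(1-25d_*^{-1/6})\sqrt T\,\Gamma$.*

*(b) For every $\bar L\ge L$,*
$$R^*\ge\sqrt T\Big(\sum_i\sqrt{W(n_is_i)}-25d_*^{-1/6}\Gamma\Big)\ge\big(3^{-1/6}-25d_*^{-1/6}\big)\sqrt T\,\Gamma.$$

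*(c) If $d\ge2$ and $T\ge\Lambda$, then $R^*\ge c\sqrt T\,\Gamma$ for a universal $c>0$.*

*(d) If $M=I$, there is a fixed action set of radius at most $L$ on which every policy has worst-case regret at least $\sqrt T\,\Gamma/(8\sqrt\Lambda)$.*

Thus $R^*=\Theta(\sqrt T\,\Gamma)$ with universal constants whenever $d\ge2$, $T\ge(1+\bar L^2S^2)\Lambda$ and $\Gamma\ge1/T$. Since $W(x)/\log(1+x)\to1$ both as $x\to0$ and as $x\to\infty$, the two theorems also give the leading constant.

**Corollary 1.** *Consider any sequence of problems with $d_*\to\infty$, $T\Gamma\to\infty$ and $1+\bar L^2S^2\Lambda=o(T)$. If $\bar L^2\ge(1+\Lambda)L^2$, then*
$$R^*=(1+o(1))\sqrt T\,\Gamma.$$
*If $\bar L=L$, then $3^{-1/6}-o(1)\le R^*/(\sqrt T\,\Gamma)\le1+o(1)$. In this case the ratio still tends to one if, for every fixed $K$, the directions with $1/K\le n_is_i\le K$ contribute $o(\Gamma)$ to (1).*

For example, under the usual uniform norm bound, (3) is the exact asymptotic minimax regret whenever the logarithm in it tends to zero or to infinity.

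**Intuition of the lower bound.** The environment offers only actions orthogonal to the posterior mean, so every policy has expected reward zero. It enlarges the actions geometrically, at a separate rate in each direction. One quadratic constraint per round prevents the learner from gaining by exploring unevenly.

## 5 PROOF SKETCH OF THEOREMS

### 5.1 PROOF SKETCH OF THEOREM 1

Step 1: One Bayesian round. Under any belief, the regret of posterior sampling is at most the decrease of $\Phi_t$ plus $\nu L_t^2$. This bounds the saddle value.

Step 2: From beliefs to the true parameter. First-order optimality of $\rho_t$ in the direction of the point mass at $\theta_*$ gives Lemma 1.

Step 3: Offline data. First-order optimality of $C_1$ gives $\mathbb EQ_1(\theta_*)\le\Phi_1(\Sigma_1)$ for every admissible bias. The choice of $\kappa$ converts this into $\Gamma$.

### 5.2 PROOF SKETCH OF THEOREM 2

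Step 1: Prior. Remove a few directions from $N(0,C^\circ)$, so that the parameter constraints hold with high probability.

Step 2: Action sets. Plan a geometric growth of the posterior precision, and build the sets from this plan.

Step 3: Linearization. Bound the value of the best action below by an affine function of the learner's Gram matrix. The action constraints control the sum of these functions along every path.

Step 4: Truncation. Discard the event on which the parameters are inadmissible.

## 6 CONCLUSION

For adaptive action sets, the program (1) determines what a biased dataset is worth. It gives the minimax rate without logarithmic gaps, and under the conditions of Corollary 1 it gives the leading constant.

**Future work.** Three questions remain open.

- **Uniform norm bound.** A gap of at most $3^{1/6}<1.21$ remains when many directions have $n_is_i$ of order one.
- **Fixed action sets.** We do not determine the constant here. The answer must differ from (1), since regret $O(d\sqrt T)$ is attainable without offline data (Gopalan, 2026).
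- **Computation.** We do not know an efficient algorithm with the same constant.

## REFERENCES

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- K. Chandak, V. Tkachuk, X. Tan, C. Szepesvári. Gaussian-width bounds for offline-to-online linear bandits. arXiv:2610.12990, 2026.
- W. C. Cheung, L. Lyu. Leveraging (biased) information: multi-armed bandits with offline data. ICML, 2024.
- C. Davis. All convex invariant functions of Hermitian matrices. Arch. Math., 1957.
- A. Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460, 2026.
- N. Hamidi, M. Bayati. The elliptical potential lemma for general distributions with an application to linear Thompson sampling. arXiv:2102.07987, 2021.
- Z. Han, R. Lin, Z. Ding, J. Zhang. Direction-aware offline-to-online learning in linear contextual bandits. arXiv:2604.24016, 2026.
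- A. S. Lewis. Derivatives of spectral functions. Math. Oper. Res., 1996.
- Y. Li, Y. Wang, Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. COLT, 2019.
- M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. Probl. Inf. Transm., 1980.
- T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. Far East J. Theor. Stat., 2014.
- D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.
- P. Singhvi, Y. Zou, A. Bhattacharjee. Exact Bayes regret and asymptotic optimality in high-dimensional Gaussian bandits. arXiv:2609.28718, 2026.
- M. Talagrand. Transportation cost for Gaussian and other product measures. GAFA, 1996.
- S. Vijayan, A. Suggala, K. Shanmugam, S. Pal. Regret minimization in linear bandits with offline data via extended D-optimal exploration. arXiv:2508.08420, 2025.
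- Y. Xu, A. Zeevi. Bayesian design principles for frequentist sequential learning. arXiv:2310.00806, 2023.
- Zhang et al. Contextual online pricing with (biased) offline data. 2025.
- K. Zhou, Z. Wu, B. Li, W. Chen, F. Kong. Regret analysis of hybrid linear bandits with biased offline data. 2026. Revised as *Hybrid linear bandits with biased offline data*, arXiv:2612.40103.

## A RELATED WORK

**Online linear bandits.** Abbasi-Yadkori et al. (2011) analyze optimism with adaptive action sets. Li et al. (2019) prove the lower bound $\Omega(d\sqrt{T\log T})$ for changing sets. We borrow their use of geometrically growing actions, and the proof of Theorem 2(c) adapts their construction. Singhvi et al. (2026) compute exact Bayes regret in a different model, with random finite action pools and an isotropic prior.

**Hybrid bandits.** Cheung & Lyu (2024) treat biased logs for multi-armed bandits. Vijayan et al. (2025) give spectral bounds for unbiased logs and finite action sets. The ellipsoidal bias bound is due to Han et al. (2026).

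**Bayesian tools.** The one-round analysis of posterior sampling follows Russo & Van Roy (2016). Hamidi & Bayati (2021) track non-Gaussian beliefs through a log-determinant of the covariance, which our $\Phi_t$ replaces. Choosing a least favourable belief in each round and using its first-order optimality is the method of Xu & Zeevi (2023). The linear initial estimator and the shrunken Gaussian prior follow Pinsker (1980).

## B IMPORTANT LEMMAS

**Lemma 2.** *Let $\ell=\ell(s)\ge0$ solve $2\nu\sqrt\ell\,e^\ell=\gamma_ts$. Then*
$$\nu+s^2\varphi_t'(s)=\nu e^\ell,\qquad\varphi_{t-1}(s)\ge\varphi_t(s)+(\gamma_{t-1}-\gamma_t)\sqrt\ell\quad(t\ge2),$$
*and $\ell\le\Lambda$ for $s\le S^2$. On positive semidefinite matrices, $\Phi_t$ is nonnegative, nondecreasing, concave and $C^1$, with bounded gradient $\varphi_t'(\Sigma)\succeq0$.*

**Lemma 3.** *Let $\mathsf E(x,z)$ be a symmetric matrix that is affine in $x$ and continuous in $z$. Suppose $z(x)$ is continuous along segments and $\mathsf S(x):=\mathsf E(x,z(x))\preceq\mathsf E(x,z)$ for all $z$. Then $\mathsf S$ is concave in the Loewner order, and*
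$$\tfrac{d}{d\epsilon}\mathsf S\big((1-\epsilon)x+\epsilon x'\big)\big|_{0+}=\mathsf E(x',z(x))-\mathsf S(x).$$

We apply Lemma 3 to two error matrices of linear prediction:
$$\mathsf E^{\rm off}(C,G)=[I,-GB]\,C\,[I,-GB]^\top+GG^\top,$$
$$\mathsf E_a(\rho,(m,k))=(I-ka^\top)\,\mathbb E_\rho[(\theta-m)(\theta-m)^\top]\,(I-ka^\top)^\top+kk^\top.$$
Completing the square shows that the first has minimum $\Sigma(C)$, attained at $G(C)$. With $\Sigma=\operatorname{Cov}(\rho)$, the second has minimum $\Sigma^a$, attained at $m=\mathbb E_\rho\theta$ and $k=\Sigma a/(1+a^\top\Sigma a)$.

**Lemma 4.** *The map $(x,s)\mapsto\sqrt{\log(1+xs)}$ is jointly concave on $\mathbb R_+^2$. The function $\Gamma(E)$ is concave and nondecreasing.*

**Lemma 5.** *Let $g$ be standard Gaussian, $v$ a vector, and $A_1,A_2\succeq0$. Then the set*
$$K=\{u:\ \langle u,v\rangle=0,\ \ u^\top A_ju\le\operatorname{tr}A_j\ \ (j=1,2)\}$$
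*satisfies $\mathbb E\operatorname{dist}(g,K)^2\le18$.*

### B.1 PROOF OF LEMMA 2

For $s>0$, the first-order condition shows that the maximizer defining $\varphi_t(s)$ is $x=(e^\ell-1)/s$. Using this $x$ in $\varphi_{t-1}$ gives the stated inequality. The envelope theorem gives
$$\varphi_t'(s)=\frac{\nu(e^\ell-1)}{s^2}=\frac{\gamma_t^2}{4\nu}\chi(\ell),\qquad\chi(\ell)=e^{-\ell}\,\frac{1-e^{-\ell}}\ell.$$
The function $\chi$ is positive and decreasing, with $\chi(0+)=1$. Also $0\le\varphi_t(s)\le\gamma_t^2s/(4\nu)$. Hence $\varphi_t$ is concave, increasing and $C^1$ on $[0,\infty)$. The trace of a concave $C^1$ function $f$ of a symmetric matrix is concave and $C^1$, with gradient $f'(\Sigma)$ (Davis, 1957; Lewis, 1996).

Finally, $s\le S^2$ implies $\sqrt\ell\,e^\ell\le\gamma_1S^2/(2\nu)\le T^2L^2S^2$. Therefore $\ell\le\Lambda$. ∎

### B.2 PROOF OF LEMMA 3

Let $x_\epsilon=(1-\epsilon)x+\epsilon x'$. Affinity and minimality give
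$$(1-\epsilon)\mathsf S(x)+\epsilon\,\mathsf E(x',z(x_\epsilon))\preceq\mathsf S(x_\epsilon)\preceq(1-\epsilon)\mathsf S(x)+\epsilon\,\mathsf E(x',z(x)).$$
The left inequality gives concavity. The two together give the derivative. ∎

### B.3 PROOF OF LEMMA 4

The increasing function $f(w)=\sqrt{\log(1+w^2)}$ satisfies $f'(w)^2=\chi(\log(1+w^2))$, so it is concave. Composing it with the concave function $\sqrt{xs}$ proves the first claim.

It follows that
$$\mathsf F(s,E)=\max_{x\ge0,\ \sum x_i\le E}\ \sum_i\sqrt{\log(1+x_is_i)}$$
is jointly concave, nondecreasing and symmetric in $s$. In particular it is Schur-concave in $s$. By Ky Fan's inequality, the spectrum of an average of symmetric matrices is majorized by the average of their ordered spectra. So $\mathsf F(\lambda(\Sigma),E)$ is jointly concave and nondecreasing in $(\Sigma,E)$. Now compose with the concave map $\Sigma(C)$ and maximize over $\mathcal C$. ∎

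### B.4 PROOF OF LEMMA 5

We use two facts about a standard Gaussian measure $\mathsf N$.

- Symmetric convex sets satisfy $\mathsf N(K_1\cap K_2)\ge\mathsf N(K_1)\mathsf N(K_2)$ (Royen, 2014).
- Every probability measure $\mu$ has squared quadratic Wasserstein distance at most $2\,\mathrm{KL}(\mu\|\mathsf N)$ from $\mathsf N$ (Talagrand, 1996). Taking $\mu=\mathsf N(\cdot\mid K)$ shows that the mean squared distance to $K$ is at most $2\log(1/\mathsf N(K))$.

Let $g'$ be the projection of $g$ onto $v^\perp$, and let $Y=g'^\top A_jg'-\mathbb E[g'^\top A_jg']$. This is a weighted sum of independent centered $\chi_1^2$ variables, so $\mathbb EY^4\le15(\mathbb EY^2)^2$. Unless $Y\equiv0$, the Cauchy–Schwarz and Hölder inequalities give
$$\Pr(Y\le0)\ge\frac{(\mathbb E|Y|)^2}{4\,\mathbb EY^2}\ge\frac{(\mathbb EY^2)^2}{4\,\mathbb EY^4}\ge\frac1{60}.$$
Since $\mathbb E[g'^\top A_jg']\le\operatorname{tr}A_j$, the first fact yields $\Pr(g'\in K)\ge1/3600$. The second fact, applied in $v^\perp$, gives $\mathbb E\operatorname{dist}(g,K)^2\le1+2\log3600<18$. ∎

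## C PROOF OF THEOREM 1

### C.1 PROOF OF LEMMA 1

By Lemmas 2 and 3, $J_t$ is concave in $\rho$. It is affine in $\pi$ and weakly continuous, and both domains are convex and weakly compact. Sion's minimax theorem gives a saddle point. The set of saddle points has closed graph in $(\mu_t,\Sigma_t,\mathcal A_t)$, so it admits a measurable selection.

A tangent of $\Phi_t$ lies above $\Phi_t$, and $\Phi_t$ is nondecreasing. Hence, for every $\rho$,
$$\mathbb E_\rho Q_t\ge\Phi_t(\operatorname{Cov}\rho)\ge0.\tag4$$
Point masses give $Q_t\ge0$.

**The saddle value is at most $\nu L_t^2$.** Fix $\rho$ with mean $m$ and covariance $\Sigma\preceq S^2I$. Put $\gamma=\gamma_{t+1}$ and
$$N=\nu I+\Sigma\,\varphi_{t+1}'(\Sigma)\,\Sigma,\qquad \iota(a)=\frac{a^\top Na}{1+a^\top\Sigma a}.$$
Let $l_i\le\Lambda$ be the values of $\ell(\cdot)$ from Lemma 2, at time $t+1$, at the eigenvalues of $\Sigma$. Then $\Sigma N^{-1}$ has eigenvalues $2\sqrt{l_i}/\gamma$, so $\Sigma\preceq(2\sqrt\Lambda/\gamma)N$. Concavity gives
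$$\Phi_{t+1}(\Sigma^a)\le\Phi_{t+1}(\Sigma)-\frac{a^\top(N-\nu I)a}{1+a^\top\Sigma a}\le\Phi_{t+1}(\Sigma)-\iota(a)+\nu L_t^2.\tag5$$

Let $\xi=\theta-m$ with $\|\theta\|\le S$. We claim that, for all $a\in\mathcal A_t$,
$$\langle\xi,a\rangle-\iota(a)\le\frac{\xi^\top N^{-1}\xi}{4(1-c_0/\gamma)}.\tag6$$
If $\iota(a)\ge2\bar LS$, the left side is nonpositive. Otherwise
$$\frac1{1+a^\top\Sigma a}=1-\frac{a^\top\Sigma a}{1+a^\top\Sigma a}\ge1-\frac{2\sqrt\Lambda}\gamma\,\iota(a)\ge1-\frac{c_0}\gamma.$$
So $\iota(a)\ge(1-c_0/\gamma)a^\top Na$, and (6) follows by completing the square.

Let $a(\theta)$ be a measurable choice of optimal action, and let $\pi$ be its law under $\rho$. By (4), (5) and (6),
$$\begin{aligned}J_t(\rho,\pi)&\le\mathbb E_\rho\big[\langle\xi,a(\theta)\rangle+\Phi_{t+1}(\Sigma^{a(\theta)})\big]-\Phi_t(\Sigma)\\&\le\nu L_t^2+\frac{\sum_i\sqrt{l_i}}{2(\gamma-c_0)}+\Phi_{t+1}(\Sigma)-\Phi_t(\Sigma).\end{aligned}$$
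Now $\gamma_t-\gamma_{t+1}\ge1/(2\sqrt{T-t}+1)=1/(2(\gamma-c_0))$. By Lemma 2, the last three terms therefore sum to at most zero. Hence $J_t(\rho_t,\pi_t)\le\nu L_t^2$.

**Passing to $\theta_*$.** Let $m,\Sigma$ now be the moments of $\rho_t$, and let $k_a=\Sigma a/(1+a^\top\Sigma a)$. Since $\rho_t$ maximizes $J_t(\cdot,\pi_t)$, the derivative of this function at $\rho_t$ towards $\delta_{\theta_*}$ is nonpositive. Add this derivative to $J_t(\rho_t,\pi_t)$ and evaluate it by Lemma 3. The difference quotients are bounded uniformly in $a$, so
$$\mathbb E_{a\sim\pi_t}\Big[h_t(\theta_*)-\langle a,\theta_*\rangle+\Phi_{t+1}(\Sigma^a)+\big\langle\varphi_{t+1}'(\Sigma^a),\,\mathsf E_a(\delta_{\theta_*},(m,k_a))-\Sigma^a\big\rangle\Big]\le Q_t(\theta_*)+\nu L_t^2.$$
Given $a_t=a$, we have $\theta_*-\mu_{t+1}=(I-k_aa^\top)(\theta_*-m)-k_a\eta_t$. Its second moment is at most $\mathsf E_a(\delta_{\theta_*},(m,k_a))$. Since $\varphi_{t+1}'\ge0$, the last two terms in the bracket sum to at least $\mathbb E[Q_{t+1}(\theta_*)\mid a_t=a]$. ∎

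### C.2 THE INITIAL BUDGET

Summing Lemma 1 over $t$ gives
$$\mathbb E\,\mathrm{Reg}(T)\le\mathbb EQ_1(\theta_*)+\nu TL^2.$$
Let $u=(\theta_*,\theta^{\rm off})$, so that $uu^\top\in\mathcal C$. The second moment of $\theta_*-\mu_1$ is at most $\mathsf E^{\rm off}(uu^\top,G(C_1))$. Therefore
$$\mathbb EQ_1(\theta_*)\le\Phi_1(\Sigma_1)+\big\langle\varphi_1'(\Sigma_1),\,\mathsf E^{\rm off}(uu^\top,G(C_1))-\Sigma_1\big\rangle.$$
By Lemma 3, the inner product is the derivative of $\Phi_1(\Sigma(C))$ at its maximizer $C_1$ towards $uu^\top$. It is therefore nonpositive.

Since $\nu\ge\gamma_1\kappa$ and $\kappa$ is a supergradient,
$$\Phi_1(\Sigma_1)\le\gamma_1\sup_{E\ge0}\{\Gamma(E)-\kappa E\}=\gamma_1(\Gamma-\kappa TL^2).$$
Adding $\nu TL^2=\gamma_1(\kappa TL^2+1/T)$ gives $\mathbb E\,\mathrm{Reg}(T)\le\gamma_1(\Gamma+1/T)$. ∎

### C.3 PROOF OF PROPOSITION 1

Work in an eigenbasis of $V_0$ and put $\delta=\theta'-\theta$. In the Gaussian model, $y$ is equivalent to the observations $z_i=\theta_i'+N(0,1/\lambda_i)$, with independent noises, for those $i$ with $\lambda_i>0$.

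Given $C\in\mathcal C$, set $p_i=\mathbb E\theta_i^2$ and $q_i=\mathbb E\delta_i^2$. The estimators $cz_i$ and Minkowski's inequality show that $\Sigma(C)_{ii}\le\psi_{\lambda_i}(p_i,q_i)$. The spectrum of a symmetric matrix majorizes its diagonal, and $\mathsf F$ is Schur-concave. So $\Gamma$ is at most the stated maximum.

Conversely, given $(p,q)$, take independent coordinates with $\operatorname{Var}\theta_i=p_i$. Drop the index $i$ and distinguish two cases.

- If $\lambda\sqrt q(\sqrt p-\sqrt q)\le1$, let $\theta'=(1-\sqrt{q/p})_+\theta$, with $\theta'=0$ if $p=0$. The posterior variance is $p/(1+\lambda(\sqrt p-\sqrt q)_+^2)$.
- Otherwise let $\operatorname{Var}\delta=q$ and $\operatorname{Cov}(\theta,\delta)=-(q+1/\lambda)$. This is possible because $q+1/\lambda<\sqrt{pq}$. Then $z-\theta$ is uncorrelated with $z$, so the posterior variance is $q+1/\lambda$.

In both cases $\operatorname{Var}\theta'\le p$ and $\operatorname{Var}\delta\le q$, so the resulting covariance lies in $\mathcal C$. ∎

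## D PROOF OF THEOREM 2

### D.1 PARTS (a) AND (b)

Let $u_i=\ell_i$ for (a) and $u_i=W(n_is_i)$ for (b). Since $1\le j\le3^{j/3}$ for all integers $j\ge1$, comparing power series gives $e^w\le1+we^w\le\exp(3^{1/3}w)$ for $w\ge0$. Hence
$$3^{-1/3}\ell_i\le W(n_is_i)\le\ell_i.$$
Put $\epsilon=d_*^{-1/6}$ and $k=d_*^{2/3}$. It suffices to prove
$$R^*\ge\sqrt T\Big(\sum_i\sqrt{u_i}-25\epsilon\Gamma\Big),\tag7$$
and we may assume $25\epsilon<1$.

**Prior.** Write $(\theta,\theta')=(C^\circ)^{1/2}\zeta$ with $\zeta$ standard Gaussian. The three parameter constraints read $\zeta^\top A_j\zeta\le b_j$, where $A_j\succeq0$ and $\operatorname{tr}A_j\le b_j$. Let $U$ be spanned by the eigenvectors of the $A_j$ whose eigenvalues exceed $b_j/k$. Then $k':=\dim U\le3k$. Let $\Pi$ be the projection onto $U^\perp$, and use the prior
$$(\theta_*,\theta^{\rm off})=\sqrt{1-\epsilon}\,(C^\circ)^{1/2}\Pi\zeta.$$
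Under this prior, the $j$-th quadratic form has mean at most $(1-\epsilon)b_j$ and variance at most $2b_j^2/k$. It vanishes if $b_j=0$. Let $\mathcal B$ be the event that some constraint fails. Chebyshev's inequality gives
$$\Pr(\mathcal B)\le6/(k\epsilon^2)=6\epsilon^2.$$

Inserting $\Pi$ has the same effect on the posterior covariance as revealing $(I-\Pi)\zeta$. It therefore subtracts from $\Sigma(C^\circ)$ a positive semidefinite matrix of rank at most $k'$. Also $\Sigma((1-\epsilon)C)\succeq(1-\epsilon)\Sigma(C)$, by concavity. By interlacing, the new posterior covariance of $\theta_*$ given $y$ has orthonormal eigenvectors, which we index by $i>k'$, with eigenvalues
$$\sigma_i\ge(1-\epsilon)s_i.$$

Keep the indices $\mathcal I=\{i>k':\ell_i>0\}$. All actions will lie in the span of these eigenvectors, and we work in these coordinates from now on. By Cauchy–Schwarz,
$$\sum_{i\notin\mathcal I}\sqrt{u_i}\le\sqrt{3k\textstyle\sum_i\ell_i}=\sqrt3\,\epsilon\Gamma.\tag8$$

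**Action sets.** Put $v_i=(1-\epsilon)u_i$ and define the deterministic diagonal matrices
$$R=\operatorname{diag}\sqrt{v_i/T},\qquad H_t=\operatorname{diag}\frac{(1+v_i/T)^{t-1}}{\sigma_i},$$
$$\Delta_t=H_{t+1}-H_t=R^2H_t,\qquad Z_t=\sum_{t<j\le T}RH_j^{-1}.$$
Let $\mathcal H_t$ be the history before round $t$, including $y$, and let $m_t$ be the posterior mean of $\theta_*$. Offer
$$\mathcal A_t=\big\{a:\ \langle a,m_t\rangle=0,\ \ \|a\|^2\le\operatorname{tr}\Delta_t,\ \ a^\top Z_ta\le\operatorname{tr}(Z_t\Delta_t)\big\}.$$
These sets are functions of the history. So for any policy the posterior is $N(m_t,P_t^{-1})$, where $P_t=H_1+\sum_{j<t}a_ja_j^\top$.

To check the radii, note that $\sum_t(\Delta_t)_{ii}\le(e^{v_i}-1)/\sigma_i$ and $(\Delta_t)_{ii}\le v_ie^{v_i}/(T\sigma_i)$.

- In (a), convexity gives $e^{v_i}-1\le(1-\epsilon)n_is_i\le n_i\sigma_i$. Also $ve^v\le(1+v)(e^v-1)$. Hence $\sum_tL_t^2\le TL^2$ and $L_t^2\le(1+\Lambda)L^2$.
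- In (b), $v_ie^{v_i}\le(1-\epsilon)n_is_i\le n_i\sigma_i$. Hence $L_t\le L$.

**Value of the best action.** Let $w_t=\mathbb E[h_t(\theta_*)\mid\mathcal H_t]$, and note that $h_t(\theta_*)=h_t(\theta_*-m_t)$. Put
$$X_t=H_t^{-1/2}P_tH_t^{-1/2},\qquad F_t=\tfrac12(3I-X_t)_+.$$
Since $(3-x)/2\le x^{-1/2}$ for $x>0$, we have $F_t^2\preceq X_t^{-1}$. Also $0\preceq F_t\preceq\frac32I$.

So, given $\mathcal H_t$, the vector $\theta_*-m_t$ is distributed as $H_t^{-1/2}F_tg$ plus an independent centered Gaussian vector, where $g$ is standard Gaussian. The set $K=\Delta_t^{-1/2}\mathcal A_t$ has the form in Lemma 5. Jensen's inequality, followed by choosing the point of $K$ nearest to $g$, gives
$$w_t\ge\mathbb E_g\max_{u\in K}\langle RF_tg,u\rangle\ge\operatorname{tr}(RF_t)-\|RF_t\|_F\sqrt{18}\ge\underline w_t,$$
where $\underline w_t:=\operatorname{tr}(RF_t)-7\|R\|_F\le\frac32\operatorname{tr}R$.

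The last constraint defining the action sets gives, along every path,
$$\sum_t\operatorname{tr}\big(R(X_t-I)\big)=\sum_t\sum_{j<t}\big\langle RH_t^{-1},a_ja_j^\top-\Delta_j\big\rangle=\sum_j\big\langle Z_j,a_ja_j^\top-\Delta_j\big\rangle\le0.$$
Since $F_t\succeq I-\frac12(X_t-I)$, it follows that
$$\sum_t\underline w_t\ge T\operatorname{tr}R-7T\|R\|_F.\tag9$$

**Truncation.** Let $\mathrm{reg}_t$ be the regret in round $t$. Given $\mathcal H_t$, the action $a_t$ is independent of $\theta_*$ and orthogonal to $m_t$. Hence $\mathbb E[\mathrm{reg}_t\mid\mathcal H_t]=w_t$. Since $\mathcal A_t$ is symmetric, $0\le\mathrm{reg}_t\le2h_t(\theta_*)$.

Let $b^2=\max_{a\in\mathcal A_t}a^\top P_t^{-1}a$. The Gaussian Poincaré inequality bounds the conditional variance of $h_t(\theta_*)$ by $b^2$, and symmetry gives $w_t\ge b\sqrt{2/\pi}$. So $\mathbb E[h_t(\theta_*)^2\mid\mathcal H_t]\le4w_t^2$. With $\beta_t=\Pr(\mathcal B\mid\mathcal H_t)$, Cauchy–Schwarz yields
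$$\mathbb E[\mathrm{reg}_t\mathbf 1_{\mathcal B^c}\mid\mathcal H_t]\ge w_t\big(1-4\sqrt{\beta_t}\big)_+\ge\underline w_t-6\sqrt{\beta_t}\operatorname{tr}R.$$

The worst-case regret of the policy is at least $\mathbb E[\mathrm{Reg}(T)\mathbf 1_{\mathcal B^c}]$. Using (9) and $\mathbb E\sqrt{\beta_t}\le\sqrt6\,\epsilon$, we obtain
$$R^*\ge(1-6\sqrt6\,\epsilon)\,T\operatorname{tr}R-7T\|R\|_F.$$
By (8),
$$\sqrt T\Big(\sum_i\sqrt{u_i}-(1+\sqrt3)\epsilon\Gamma\Big)\le T\operatorname{tr}R\le\sqrt T\,\Gamma.$$
Also $T\|R\|_F\le\sqrt{T\sum_i\ell_i}=\epsilon^3\sqrt T\,\Gamma$. Since $1+\sqrt3+6\sqrt6+7<25$, this proves (7). ∎

### D.2 PART (c)

Here and in part (d) we use a consequence of Pinsker's inequality. If two laws have divergence at most $1/2$, every test between them has average error at least $1/4$.

If $d_*\ge60^6$, part (b) suffices. Otherwise $\Gamma\le60^6\sqrt{\log(1+x)}$, where $x=TL^2s_1$. So it is enough to prove a lower bound of order $\sqrt{T\log(1+x)}$.

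Let $e$ be a top unit eigenvector of $\Sigma(C^\circ)$, and let $f\perp e$ be a unit vector. In the Gaussian model with covariance $C^\circ$, define
$$(z,z')=\operatorname{Cov}\big((\theta,\theta'),\langle e,\theta\rangle\mid y\big)/\sqrt{s_1}.$$
Then $z=\sqrt{s_1}\,e$. The outer product of $(z,z')$ is at most the posterior covariance of $(\theta,\theta')$, hence at most $C^\circ$. So $(z,z')$ satisfies the three parameter constraints. Moreover $\|Bz'\|\le1$, because $\operatorname{Cov}(B\theta'\mid y)\preceq I$.

If $x\le18$, set $J=1$ and $\omega=\sqrt{x/18}$. Otherwise set $J=\lfloor\log_{18}x\rfloor\le T$ and $\omega=1$. For independent uniform signs $\varsigma_j$, let $\alpha=\sum_{j\le J}\varsigma_j3^{-j}$, and let $\alpha_{<j}$ be the sum of the first $j-1$ terms. Since $|\alpha|\le1/2$, the parameters
$$(\theta_*,\theta^{\rm off})=\alpha(z,z')+\tfrac S2(f,f)$$
are admissible.

Use $J$ phases of $\tau=\lfloor T/J\rfloor$ rounds, and offer $\{0\}$ afterwards. In phase $j$ offer the two actions
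$$\pm r_j\Big(e-\frac{2\alpha_{<j}\sqrt{s_1}}Sf\Big),\qquad r_j=\frac{\omega3^j}{4\sqrt{s_1\tau}}.$$
Their squared norms are at most $2r_J^2\le\omega^218^J/(4s_1T)\le L^2$. Their means are $\pm r_j\sqrt{s_1}(\alpha-\alpha_{<j})$. So the better action has sign $\varsigma_j$, and the gap is at least $\omega/(4\sqrt\tau)$.

Flipping $\varsigma_j$ leaves the action sets of phases $1,\dots,j$ unchanged. The divergence between the resulting laws, up to the end of phase $j$, is at most
$$\frac29+\frac18\sum_{i\le j}9^{i-j}<\frac12.$$
The average regret is therefore at least $\omega J\sqrt\tau/16\ge\omega\sqrt{JT/2}/16$. Finally, $\omega^2J$ is at least a universal multiple of $\log(1+x)$. ∎

### D.3 PART (d)

Take a maximizer $(n,p,q)$ in Proposition 1, and write $\psi_i=\psi_{\lambda_i}(p_i,q_i)$. In the eigenbasis of $V_0$, let
$$\mathcal A=\prod_i\big\{\pm\sqrt{n_i/T}\big\},\qquad\epsilon_i^2=\tfrac1{16}\min\{\psi_i,1/n_i\},\qquad\theta_{*,i}=\pm\epsilon_i,$$
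with independent uniform signs. If $\lambda_iq_i\ge1$, set $\theta_i^{\rm off}=0$, and note that $\epsilon_i^2\le q_i$. Otherwise set $\theta_i^{\rm off}=\theta_{*,i}$, and note that $\lambda_i\epsilon_i^2\le1/8$. Since also $\epsilon_i^2\le p_i$, all these instances are admissible.

Flipping sign $i$ gives divergence at most $1/4+2n_i\epsilon_i^2\le3/8$. Each round with the wrong sign in coordinate $i$ costs $2\epsilon_i\sqrt{n_i/T}$. Hence the average regret is at least
$$\frac{\sqrt T}2\sum_i\epsilon_i\sqrt{n_i}=\frac{\sqrt T}8\sum_i\min\{1,\sqrt{n_i\psi_i}\}\ge\frac{\sqrt T\,\Gamma}{8\sqrt\Lambda}.\qquad∎$$
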